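# On the Number of Sample Points Whose Ordering Determines the Steepest Descent Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some derivative-free methods build a search direction from the ordering of the function values at a set of sample points. We ask how many points are needed for this ordering to determine the direction of the gradient, when the points are fixed in advance and the answer must be accurate for every linear function on $R^n$. We show that there is a sharp threshold at $2n$ points. For every set of $m<2n$ points, two directions at an angle of at least $\exp(-3n/(2n-m))$ are compatible with the same ordering. For every $m\ge 2n$, there are sets of $m$ points for which all such angles are $O(m^{-(m-2n)/(m-n)})$. Hence, for accuracies $\epsilon_n\to0$ with $\ln(1/\epsilon_n)=o(\ln n)$, the least number of points is $(2+o(1))n$. The upper bound extends to functions with a Lipschitz gradient, if the sampling step is small enough, and the direction can be computed by linear programming.

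**Key words.** derivative-free methods, rank ordering, search directions, Borsuk–Ulam theorem

**AMS subject classifications.** 90C56, 65K05, 52C35

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x),$$

where $n\ge2$ and $f$ is a smooth function whose derivatives are unavailable.

Lewis and Torczon [7] observed that the ordering of sampled function values gives a rough estimate of the steepest descent direction. Lucidi and Sciandrone [8] developed this idea in their class (b) of search directions. There, $2n$ points near the current iterate are sorted, and the vectors from these points to the best one are combined with nonnegative weights. The resulting direction, together with $n$ independent ones, satisfies their condition for global convergence. Its accuracy is not quantified, and this suggests the following question: *how many points must be sorted before the ordering alone determines the steepest descent direction?*

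Two kinds of related results are known.

- *Comparisons chosen sequentially.* The direction can be found to accuracy $\epsilon$ with $O(n\ln(n/\epsilon))$ comparisons, each chosen in the light of the earlier ones [12, 14].
- *One ordering of a set of points.* Nguyen, Goyal, and Varshney [9] studied the reconstruction of a vector from the ordering of its frame coefficients, including reconstruction by linear programming. The closest work is by Pan, Xia, and Chan [10]. For each fixed function, in a model that allows a small unknown even perturbation, they prove that $O(\ell+\sqrt{\ell/\epsilon})$ random points suffice with high probability, where $\ell=n\ln(C\sqrt n/\epsilon)$. They also prove that $\Omega(n+\sqrt{n/\epsilon})$ points are necessary. For $\epsilon\ge1/n$, this leaves the answer between the orders $n$ and $n\ln n$.

We require one set of points, fixed in advance, to work for all gradients. For $\epsilon=n^{-\kappa}$ with a fixed $\kappa\in(0,1)$, we show that $O(n)$ points suffice even under this stronger requirement. When $\epsilon$ tends to zero more slowly than every power of $1/n$, we also find the leading constant, which is $2$. For example, no arrangement of $1.99n$ points has a worst-case error tending to zero with $n$, whereas $3n$ points can achieve the error $O(n^{-1/2})$. The sample size of class (b) therefore lies at the threshold. Our lower bound concerns the uniform requirement, and not the probabilistic criterion of [10].

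Thresholds near $2n$ also occur in real phase retrieval [1] and in unlabeled sensing [13]. Those results concern exact recovery from real-valued data. An ordering takes only finitely many values, and different arguments are needed.

In section 2 we define the accuracy of a sample set. In section 3 we prove the lower bounds, and in section 4 we give the upper bound and derive the threshold. In section 5 we obtain a search direction for nonlinear functions. Two probabilistic proofs are deferred to the appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, and $\angle(g,g')\in[0,\pi]$ for the angle between nonzero vectors. The coordinate directions are $e^1,\dots,e^n$, and $\mathbf 1$ is the vector of all ones. A *Gaussian set* consists of independent standard normal points of $R^n$.

## 2. Preliminary remarks

A *sample set* is a set $V=\{v^1,\dots,v^m\}$ of distinct points of $R^n$. We denote by $A$ the $m\times n$ matrix with rows $(v^i)^T$. The function is evaluated at the points $x+\xi v^i$, with $\xi>0$. If $f$ is linear with gradient $g$, these values are ordered like the entries of $Ag$.

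For a permutation $\tau$ of $\{1,\dots,m\}$, let

$$M_\tau=\{y\in R^m:\ y_{\tau(1)}\le\dots\le y_{\tau(m)}\}.$$

Two vectors $y,y'\in R^m$ are *concordant* if

$$(y_i-y_j)(y'_i-y'_j)\ge0\qquad\text{for all } i,j.$$

In this case, any permutation that sorts $y+y'$ sorts both vectors. Thus $y,y'$ are concordant if and only if they lie in a common cone $M_\tau$. We measure the accuracy of $V$ by

$$\omega(V)=\max\{\angle(g,g'):\ \|g\|=\|g'\|=1,\ \ Ag \text{ and } Ag' \text{ are concordant}\}.$$

This quantity is unchanged when $V$ is translated. We denote by $m^*(n,\epsilon)$ the least size of a sample set with $\omega(V)\le\epsilon$.

Any nonzero vector compatible with the observed ordering is within an angle $\omega(V)$ of $g$. No other rule can do much better, even in the absence of ties.

**Proposition 2.1.** *Consider any rule that assigns a direction to each ordering of $V$. The supremum of its angular error, over the $g$ for which $Ag$ has distinct entries, is at least $\omega(V)/2$.*

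*Proof.* Let $g,g'$ attain $\omega(V)$. Choose $u$ close to $g+g'$, so that $Au$ has distinct entries and retains the strict inequalities among the entries of $A(g+g')$. The permutation that sorts $Au$ also sorts $Ag$ and $Ag'$. For every $t>0$, the vectors $g+tu$ and $g'+tu$ therefore produce the same strict ordering. Their angle tends to $\omega(V)$ as $t\to0$. □

The particular combinations used in class (b) can be far from the gradient. Take $V=\{0,e^1,\dots,e^n\}$, and let $g$ have entries $\pm1$, not all positive. The best point is some $e^j$ with $g_j=-1$. Each combination is a positive multiple of $e^j-q$, with $q$ in the convex hull of the other points. Since $\|e^j-q\|\ge1$ and $-g^T(e^j-q)\le2$, its cosine with $-g$ is at most $2/\sqrt n$, whatever the weights. For this reason we allow arbitrary rules.

## 3. Sets of at most 2n points

Throughout this section we translate $V$ so that $\sum_i v^i=0$. If $A$ has rank less than $n$, then $Ag=A(-g)=0$ for some unit $g$, and $\omega(V)=\pi$. Otherwise $m\ge n+1$.

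The idea is to find at most $3^m$ vectors such that every subspace of dimension $m-n$ passes close to one of them. If $m$ is well below $2n$, this is impossible unless $\omega(V)$ is large.

We call $\sigma\in\{-1,0,1\}^m$ *admissible* if it contains both $1$ and $-1$ and there exist $w\in R^n$ and $b\in R$ such that

$$y=Aw+b\mathbf 1\in[-1,1]^m,\qquad y_i=\sigma_i\ \text{ whenever }\sigma_i\neq0. \tag{3.1}$$

For each admissible $\sigma$, we fix one such pair $(w,b)$. Since $y$ is not constant, $w\ne0$, and we set $g_\sigma=w/\|w\|$.

**Proposition 3.1.** *Let $A$ have rank $n$, and let $m\le2n$. Every subspace $F\subseteq R^n$ of dimension $m-n$ contains a unit vector $g$ such that $\sigma=\operatorname{sign}(Ag)$ is admissible. For any such $g$, we have $\angle(g,g_\sigma)\le\omega(V)$.*

The first assertion is essentially the $\ell_1$ case of a theorem of Krein, Krasnosel'skii, and Milman (see [6, Lemma IV.2.3]). We include a proof.

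*Proof.* Let $E=\{Aw+b\mathbf 1: w\in R^n,\ b\in R\}$. Since $\mathbf 1$ is orthogonal to the range of $A$, we have $\dim E=n+1$ and $\dim E^\perp=m-n-1$. Let $P$ be the orthogonal projector onto $E^\perp$. For $t=1,2,\dots$, let

$$\phi_t(a)=\max\{-1,\min\{1,ta\}\},$$

applied to vectors entrywise.

The map $g\mapsto P\phi_t(Ag)$ is continuous and odd. It sends the unit sphere of $F$ into a space of dimension $\dim F-1$. By the Borsuk–Ulam theorem, it vanishes at some $g_t$. Thus $y_t=\phi_t(Ag_t)$ belongs to $E\cap[-1,1]^m$.

Along a subsequence, $g_t\to g$ and $y_t\to y\in E\cap[-1,1]^m$. If $(Ag)_i\ne0$, then $t|(Ag_t)_i|\to\infty$, and so $y_i=\operatorname{sign}(Ag)_i$. The vector $Ag$ is nonzero and its entries sum to zero, so both signs occur. Hence $\sigma=\operatorname{sign}(Ag)$ is admissible.

Now let $y$ be the vector in (3.1) that defines $g_\sigma$. If $(Ag)_i<(Ag)_j$, then $\sigma_i=-1$ or $\sigma_j=1$. In either case $y_i\le y_j$. Since $Ag_\sigma$ is a positive multiple of $y-b\mathbf 1$, it is concordant with $Ag$. □

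**Proposition 3.2.** *Every sample set of $m<2n$ points satisfies*

$$\omega(V)\ \ge\ \exp\Big(-\frac{3n}{2n-m}\Big).$$

*Proof.* We may assume that $A$ has rank $n$. Then $s=2n-m$ satisfies $1\le s<n$. Write $\omega=\omega(V)$.

Let $F$ be a uniformly distributed subspace of dimension $n-s=m-n$. For a fixed unit vector $u$, the distance $\operatorname{dist}(u,F)$ is the length of the projection of $u$ onto a uniformly distributed subspace of dimension $s$. By [3, Lemma 2.2], for $0<\beta<1$,

$$\Pr\{\operatorname{dist}(u,F)^2\le\beta s/n\}\le\exp\big(\tfrac s2(1-\beta+\ln\beta)\big)\le(e\beta)^{s/2}.$$

The final bound also holds trivially for $\beta\ge1$.

By Proposition 3.1, every $F$ satisfies $\operatorname{dist}(g_\sigma,F)\le\omega$ for some admissible $\sigma$. The vectors $g_\sigma$ do not depend on $F$, and there are at most $3^m$ of them. Therefore

$$1\le3^m\Big(\frac{e\,n\,\omega^2}{s}\Big)^{s/2}.$$

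Using $m\le2n$ and $1+\ln t\le t$, we obtain

$$\ln\frac1\omega\le\frac ms\ln3+\frac12\Big(1+\ln\frac ns\Big)\le\Big(2\ln3+\frac12\Big)\frac ns\le\frac{3n}s.\qquad\square$$

No assumption on the conditioning or the scaling of $V$ was used. For Gaussian sets, the obstruction persists up to $m=2n$ inclusive.

**Proposition 3.3.** *There is an absolute constant $c>0$ such that, for $n\ge6$, a Gaussian set of $2n$ points satisfies $\omega(V)\ge c$ with probability at least $1-e^{-n}-2^{-n}$.*

*Proof.* See the appendix. □

## 4. Sets of at least 2n points

Nonlinear terms perturb the sampled values, so we state the upper bound in a stable form. Let

$$d_\tau(g)=\min_{y\in M_\tau}\|Ag-y\|_1 .$$

This function is positively homogeneous, and it vanishes exactly when $Ag\in M_\tau$.

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Let $m\ge2n$, let $V$ be a Gaussian set of $m$ points, and put*

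$$\rho=C\,m^{-(m-2n)/(m-n)} .$$

*With probability at least $1-e^{-m/2}-2^{-m}$, both of the following hold:*

(a) *$\|A\|\le3\sqrt m$;*

(b) *for every permutation $\tau$ and all unit vectors $g,g'$ with $d_\tau(g)\le1$ and $d_\tau(g')\le1$, we have $\angle(g,g')\le\rho$.*

*In particular, such sets exist, and they satisfy $\omega(V)\le\rho$.*

*Proof.* See the appendix. □

The two bounds together give the main result.

**Proposition 4.2.**

(a) *For $0<\epsilon<1$,*
$$m^*(n,\epsilon)\ge\Big(2-\frac3{\ln(1/\epsilon)}\Big)n .$$

(b) *For every fixed $\kappa\in(0,1)$,*
$$2\le\liminf_{n\to\infty}\frac{m^*(n,n^{-\kappa})}n\le\limsup_{n\to\infty}\frac{m^*(n,n^{-\kappa})}n\le\frac{2-\kappa}{1-\kappa}.$$

(c) *If $\epsilon_n\to0$ and $\ln(1/\epsilon_n)=o(\ln n)$, then*
$$\lim_{n\to\infty}\frac{m^*(n,\epsilon_n)}{n}=2 .$$

*Proof.* Part (a) follows from Proposition 3.2, and it gives the lower bounds in (b) and (c).

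Let $\mu>(2-\kappa)/(1-\kappa)$, which is equivalent to $\mu>2$ and $(\mu-2)/(\mu-1)>\kappa$. With $m=\lceil\mu n\rceil$, Proposition 4.1 gives a set for which

$$\omega(V)\le Cn^{-(\mu-2)/(\mu-1)}\le n^{-\kappa}$$

for all large $n$. This proves (b).

In (c), for every $\kappa>0$ we have $\epsilon_n\ge n^{-\kappa}$ for all large $n$. We apply (b) and let $\kappa\to0$. □

*Remark.* The exponent $(\mu-2)/(\mu-1)$ tends to $1$ as $\mu\to\infty$. No larger exponent is possible with $O(n)$ points, by the following standard count (compare [9, 10]).

An arrangement of $N\ge n-1$ hyperplanes through the origin has at most $2(eN/(n-1))^{n-1}$ cells [2]. A spherical cap of angular radius $\omega$ has normalized measure at most $\omega^{n-1}/2$. Hence some cell has angular diameter at least $(n-1)/(eN)$.

For a complete ordering, $N=m(m-1)/2$, which gives $\omega(V)\ge n/(em^2)$ for $m\geq n+1$. If the $m$ points are only compared with the current iterate, as in ordinary polling, then $N=m$. In that case, $O(n)$ points can never give an error tending to zero.

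*Remark.* The threshold depends on fixing all the points in advance. Suppose that, for a linear function, we first sort $0,e^1,\dots,e^n$. The first or the last of the points $e^j$ satisfies $|g_j|=\|g\|_\infty$. For both candidates $j$, add the points $\pm(1+\epsilon)^{-l}e^j$, for $l=0,1,\dots$, until $(1+\epsilon)^{-l}\le\epsilon/\sqrt n$.

The joint ordering identifies such an index $j$ and locates each $g_i/|g_j|$ within $\epsilon|g_i/g_j|+\epsilon/\sqrt n$. Two rounds thus give accuracy $O(\epsilon)$ with $n+O(\epsilon^{-1}\ln(n/\epsilon))$ points, for $0<\epsilon\le 1$. This is a two-round form of the pivot technique of [14].

## 5. A search direction computed from one ordering

We now return to nonlinear functions, under one of the following hypotheses.

**Assumption A1.** The function $f$ has a continuous gradient on $R^n$.

**Assumption A2.** The gradient of $f$ is Lipschitz continuous on $R^n$ with constant $L>0$.

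The direction is defined as follows.

> **Procedure RD$(V,x,\xi)$.**
>
> **Step 1.** Find a permutation $\tau$ that sorts the values $f(x+\xi v^i)$ in nondecreasing order, breaking ties arbitrarily.
>
> **Step 2.** For $j=1,\dots,n$ and both signs, solve the linear program $\min\{d_\tau(w):w_j=\pm1\}$. Let $w$ be a solution with the smallest value among these $2n$ programs.
>
> **Step 3.** Return $p=-w/\|w\|$.

For any unit vector $u$, the point $u/\|u\|_\infty$ is feasible in one of these programs. Since $\|w\|\ge1$, it follows that

$$d_\tau(-p)\le d_\tau(w)\le\sqrt n\,d_\tau(u)\qquad\text{for all unit vectors } u. \tag{5.1}$$

The convergence theory of [8] rests on its Condition C1. For a single bounded sequence of directions $\{p_k\}$, this condition says that $\nabla f(x_k)\to0$ if and only if $\min\{0,\nabla f(x_k)^Tp_k\}\to0$.

**Proposition 5.1.** *Suppose that Assumption A1 holds. Let $\{x_k\}$ be bounded, let $\xi_k>0$ tend to zero, and let $p_k$ be produced by RD$(V,x_k,\xi_k)$. For every $\eta>0$ and all large $k$,*

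$$\|\nabla f(x_k)\|\ge\eta\quad\Longrightarrow\quad\angle(p_k,-\nabla f(x_k))\le\omega(V)+\eta. \tag{5.2}$$

*If $\omega(V)<\pi/2$, then the single sequence $\{p_k\}$ satisfies Condition C1.*

*Proof.* Suppose that (5.2) fails infinitely often. Along a subsequence of these indices, the permutation $\tau$ is constant and $x_k\to\bar x$, with $\bar g=\nabla f(\bar x)\neq0$. By the mean-value theorem,

$$\frac{f(x_k+\xi_kv^i)-f(x_k)}{\xi_k}\to\bar g^Tv^i,\qquad i=1,\dots,m.$$

Hence $A\bar g\in M_\tau$. By (5.1), $d_\tau(-p_k)=0$, and so $\angle(-p_k,\bar g)\le\omega(V)$. Since $\nabla f(x_k)\to\bar g$, we reach a contradiction.

One implication in Condition C1 follows from $\|p_k\|=1$. For the other, suppose that $\|\nabla f(x_k)\|\ge\eta$ infinitely often, where we may take $0<\eta<\pi/2-\omega(V)$. Then (5.2) gives

$$\nabla f(x_k)^Tp_k\le-\eta\cos(\omega(V)+\eta)<0$$

infinitely often. □

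Under Assumption A2, a polynomially small sampling step is enough.

**Proposition 5.2.** *Suppose that Assumption A2 holds, and let $V$ satisfy* (a) *and* (b) *of Proposition 4.1. If*

$$0<\xi\le\frac{\|\nabla f(x)\|}{5Lmn^{3/2}},$$

*then the direction $p$ produced by RD$(V,x,\xi)$ satisfies $\angle(p,-\nabla f(x))\le\rho$.*

*Proof.* Put

$$u=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad y_i=\frac{f(x+\xi v^i)-f(x)}{\xi\|\nabla f(x)\|}.$$

Then $y\in M_\tau$. Moreover, $\sum_i\|v^i\|^2\le n\|A\|^2\le9mn$. Therefore

$$d_\tau(u)\le\|Au-y\|_1\le\frac{L\xi}{2\|\nabla f(x)\|}\sum_{i=1}^m\|v^i\|^2\le\frac1{\sqrt n}.$$

By (5.1), $d_\tau(-p)\le1$. Property (b) now applies to $u$ and $-p$. □

## 6. Conclusions

For sample sets fixed in advance, the ordering of the function values can determine every gradient direction with vanishing error once the number of points exceeds $2n$ by a fixed proportion. It cannot do so if the number falls short of $2n$ by a fixed proportion.

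Three matters are left open.

- At exactly $m=2n$, we have a constant lower bound for Gaussian sets, but not for arbitrary sets.
- For $m=\lceil\mu n\rceil$ with $\mu>2$, the best exponent of $1/n$ is only located between $(\mu-2)/(\mu-1)$ and $1$.
- The accurate sets are obtained by a probabilistic argument whose constant is large. An explicit construction, with constants useful in moderate dimensions, would be of interest.

## 7. Appendix

We use two standard facts. First, for $0<\delta\le1$, the unit sphere of $R^k$ has a $\delta$-net with at most $(3/\delta)^k$ points. Second, an $m\times n$ standard Gaussian matrix $G$ satisfies

$$\Pr\{\|G\|>\sqrt m+\sqrt n+t\}\le e^{-t^2/2}$$

for $t>0$ [4, Theorem II.13]. For $n\le m$, this gives

$$\Pr\{\|G\|>3\sqrt m\}\le e^{-m/2}. \tag{7.1}$$

The use of nets to obtain a guarantee for all vectors is customary in one-bit compressed sensing [5, 11].

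*Proof of Proposition 3.3.* Let $m=2n$, let $G$ be the matrix of the Gaussian set, and let $A=(I-\mathbf 1\mathbf 1^T/m)G$ be the matrix of the centered set. For $\sigma\in\{-1,0,1\}^m$, let $W_\sigma$ be the space of vectors that are constant on each level set of $\sigma$. It contains $\mathbf 1$ and has dimension at most $3$.

Put $t=5400^{-2}$ and $k=m-3\ge m/2$. For a fixed unit vector $u$, the projection of $Gu$ onto a fixed $k$-dimensional subspace of $W_\sigma^\perp$ is standard normal. Its density is at most $(2\pi)^{-k/2}$, and the unit ball of $R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence

$$\Pr\{\operatorname{dist}(Gu,W_\sigma)\le4t\sqrt m\}\le\big(4t\sqrt{em/k}\big)^k\le(10t)^{2n-3}.$$

For $n\ge6$, the probability that this occurs for some $\sigma$ and some $u$ in a fixed $t$-net is at most

$$3^{2n}(3/t)^n(10t)^{2n-3}\le2700^n\,t^{n/2}=2^{-n}.$$

Together with (7.1), this shows that, with the stated probability, $\|A\|\le\|G\|\le3\sqrt m$ and

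$$\operatorname{dist}(Au,W_\sigma)=\operatorname{dist}(Gu,W_\sigma)\ge t\sqrt m\qquad\text{for all }\sigma\text{ and all unit }u .$$

In particular, $A$ has rank $n$.

Let $g$ and $\sigma$ be given by Proposition 3.1 with $F=R^n$. Define $z_i=0$ if $\sigma_i=0$, and $z_i=(Ag_\sigma)_i$ otherwise. By (3.1), $z\in W_\sigma$. Since $(Ag)_i=0$ whenever $\sigma_i=0$, we obtain

$$t\sqrt m\le\|Ag-z\|\le\|A(g-g_\sigma)\|\le3\sqrt m\,\omega(V).$$

The assertion follows with $c=t/3$. □

*Proof of Proposition 4.1.* Put

$$C_0=12000^2,\qquad \lambda=C_0\,m^{-(m-2n)/(m-n)},\qquad C=\pi C_0 .$$

Then $\rho=\pi\lambda$ and

$$\lambda m=C_0\,m^{n/(m-n)}\ge1. \tag{7.2}$$

By (7.1), it is enough to show that the event "(a) holds and (b) fails" has probability at most $2^{-m}$. We may assume that $\lambda<1$, since (b) is trivial otherwise. Note that $m\ge4$.

Fix a $(1/m)$-net of the unit sphere of $R^n$. For each of its points $\hat u$, fix a $1/(\lambda m)$-net of the unit sphere of $\hat u^\perp$. This gives a family $\mathcal N$ of orthonormal pairs $(\hat u,\hat w)$ with

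$$|\mathcal N|\le(3m)^n(3\lambda m)^{n-1}. \tag{7.3}$$

*Reduction to the family $\mathcal N$.* Suppose that (a) holds and that $\tau,g,g'$ violate (b). The angle $\vartheta=\angle(g,g')$ satisfies $\sin(\vartheta/2)\ge\vartheta/\pi>\lambda$. Write

$$g=\cos(\vartheta/2)\,u-\sin(\vartheta/2)\,w,\qquad g'=\cos(\vartheta/2)\,u+\sin(\vartheta/2)\,w,$$

with $u,w$ orthonormal. There are $q,q'\in R^m$, with $\|q\|_1\le1$ and $\|q'\|_1\le1$, such that $Ag+q$ and $Ag'+q'$ are concordant.

Real numbers with $aa'\ge0$ satisfy $|a'-a|\le|a'+a|$. We apply this to the differences between entries $i$ and $j$ of the two concordant vectors. With $\alpha_i=|q_i|+|q_i'|$, the result is

$$\lambda\,|(Aw)_i-(Aw)_j|\le|(Au)_i-(Au)_j|+\alpha_i+\alpha_j,\qquad\sum_i\alpha_i\le2. \tag{7.4}$$

Choose $\hat u$ in the first net with $\|u-\hat u\|\le1/m$. Then $|w^T\hat u|\le1/m$, so $w$ is within $2/m$ of the unit sphere of $\hat u^\perp$. Hence there is a pair $(\hat u,\hat w)\in\mathcal N$ with

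$$\lambda\|w-\hat w\|\le\frac{2\lambda}m+\frac1m\le\frac3m .$$

By (a), $\|Az\|_1\le3m\|z\|$ for every $z$. Thus $\|A(u-\hat u)\|_1\le3$ and $\lambda\|A(w-\hat w)\|_1\le9$. Setting $X=A\hat u$ and $Y=A\hat w$, we deduce from (7.4) that, for some $\beta_i\ge0$,

$$\lambda|Y_i-Y_j|\le|X_i-X_j|+\beta_i+\beta_j,\qquad\sum_i\beta_i\le14. \tag{7.5}$$

Relabel the entries of both vectors so that $X_1\le\dots\le X_m$, and put $b_i=1+X_i^2+X_{i+1}^2$. The mean-value theorem gives

$$X_{i+1}-X_i\le b_i\,(\arctan X_{i+1}-\arctan X_i).$$

We take $j=i+1$ in (7.5), divide by $b_i\ge1$, and sum over $i$. Since $\pi+28<32$, we conclude that

$$\|X\|^2\le9m,\qquad\sum_{i=1}^{m-1}\frac{|Y_{i+1}-Y_i|}{b_i}\le\frac{32}\lambda. \tag{7.6}$$

*Probability for one pair.* Fix $(\hat u,\hat w)\in\mathcal N$. The vectors $X$ and $Y$ are independent and standard normal. Condition on $X$, with $\|X\|^2\le9m$. The relabeling and the weights $b_i$ are then fixed, and $Y$ remains standard normal.

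The vector of differences $D_i=Y_{i+1}-Y_i$, $i=1,\dots,m-1$, has density at most $(2\pi)^{-(m-1)/2}$. To see this, use the volume-preserving map $Y\mapsto(Y_1,D)$ and integrate over $Y_1$. The set $\{D:\sum_i|D_i|/b_i\le32/\lambda\}$ has volume

$$\frac{(64/\lambda)^{m-1}}{(m-1)!}\prod_{i=1}^{m-1}b_i .$$

Since $m\ge4$, we have $\sum_ib_i\le m-1+18m\le25(m-1)$. The arithmetic-geometric mean inequality gives $\prod_ib_i\le25^{m-1}$. Using also $(m-1)!\ge(m/e)^{m-1}$, we find that (7.6) has probability at most

$$\Big(\frac{1600\,e}{\sqrt{2\pi}\,\lambda m}\Big)^{m-1}\le\Big(\frac{2000}{\lambda m}\Big)^{m-1}.$$

*Union bound.* By (7.2), (7.3), and $2n\le m$, the probability that (7.6) holds for some pair in $\mathcal N$ is at most

$$3^{2n}\,2000^m\,m^n(\lambda m)^{-(m-n)}\le6000^m\,C_0^{-(m-n)}\le\Big(\frac{6000}{\sqrt{C_0}}\Big)^m=2^{-m}.\qquad\square$$
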